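\documentclass[10pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Optimal sampling times for Yule's nonsense correlation of Ornstein-Uhlenbeck and Wiener paths: a duality approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small Yule's nonsense correlation can be made by choosing the observation times. Let $\rho(\bt)$ be the Pearson correlation of two independent Ornstein-Uhlenbeck processes, started at $0$, with the same known drift parameter $\theta\ge0$, observed at $n$ common deterministic times $\bt$ in $[0,T]$. We prove that, as $n\to\infty$, uniformly in $\theta$ and $T$,
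\[
\inf_{\bt}\E[\rho(\bt)^2]\sim\frac{1}{n\tanh(\theta T/n)+\ln n},
\]
and that $\rho(\bt)$ is asymptotically normal for every asymptotically optimal choice of times. In particular, the nonsense correlation of Wiener paths can be made to vanish by sampling alone: its least variance lies between $1/(\ln n+25)$ and $1/\ln n$ for all $n\ge3$. The asymptotic lower bound holds, with the same constant, when the driving noises are two independent copies of an arbitrary process with independent increments, with no assumption on moments or symmetry. For fractional Brownian paths with a fixed Hurst parameter $H$, the least variance is asymptotic to $c_H/\ln n$, with $c_H$ explicit. The proofs use duality for covariance operators, the magnitude of finite subsets of the line, and an inequality for the direction of a sum of independent random vectors.
\end{abstract}

\section{Introduction}

This paper is concerned with the effect of the observation times on Yule's nonsense correlation. Fix $n\ge3$ and a horizon $T>0$. A \emph{design} is a deterministic list $\bt=(t_1,\dots,t_n)$ with $0\le t_1\le\dots\le t_n\le T$ and $t_1<t_n$. For two processes $X_1,X_2$, the statistic of interest is the ordinary Pearson correlation
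\begin{equation}\label{rho}
\rho(\bt):=\frac{Y_{12}(\bt)}{\sqrt{Y_{11}(\bt)Y_{22}(\bt)}},\qquad
Y_{ij}(\bt):=\sum_{k=1}^n\big(X_i(t_k)-\bar X_i\big)\big(X_j(t_k)-\bar X_j\big),
\end{equation}
where $\bar X_i:=n^{-1}\sum_kX_i(t_k)$. Our main example is the pair of Ornstein-Uhlenbeck (OU) processes
\begin{equation}\label{OU}
dX_i(t)=-\theta X_i(t)\,dt+dW^i(t),\qquad X_i(0)=0,\qquad i=1,2,
\end{equation}
with $\theta\ge0$ and independent Wiener processes $W^1,W^2$. For this pair $\rho(\bt)$ has mean zero, and we set
\[
V_n(\theta,T):=\inf_{\bt}\E[\rho(\bt)^2].
\]
Repeated times are allowed only for convenience. By dominated convergence, the infimum over designs with distinct times is the same.

Yule \cite{Yule} observed that the correlation of two independent random walks does not concentrate. Phillips \cite{Phillips} identified its limit as the continuous-time correlation of two Wiener paths, and Ernst, Shepp and Wyner \cite{ESW} computed the variance of that limit, which is about $0.2405$. Higher moments are given in \cite{ERZ}, walks of finite length are treated in \cite{EHV}, and Pillai \cite{Pillai} recently derived the density. Douissi, Es-Sebaiy and Viens \cite{DEV} contrasted two kinds of paths. For self-similar ones, such as Wiener or fractional Brownian paths, the law of the continuous-time correlation does not depend on $T$. For OU paths with $\theta>0$, it is asymptotically normal with variance $1/(\theta T)$. They obtained the same limit for sufficiently fine regular grids, and discussed the best mesh for their bound on the Kolmogorov distance. Their work was extended to AR(1) series in \cite{EH} and to correlated noises in \cite{DErV}, and the discretization error on a regular grid is the basis of the tests in \cite{EVY}.

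These works use continuous or equally spaced observations, and they suggest that mean reversion over a long horizon is what removes nonsense correlation. We ask whether the same can be achieved by placing the observations well, and how far this can go. Optimal designs for estimating the parameters of a single OU process have been studied, for instance in \cite{KS}, but we know of no work on the design problem for \eqref{rho}. Our answer (Theorem \ref{main}) is that, as $n\to\infty$, uniformly in $\theta\ge0$ and $T>0$,
\begin{equation}\label{N}
V_n(\theta,T)\sim\frac1N,\qquad N=N(n,\theta T):=n\tanh\Big(\frac{\theta T}{n}\Big)+\ln n .
\end{equation}
The first term of $N$ is what the regular grid delivers. The second comes from observations accumulating at one instant, and it needs neither mean reversion nor a long horizon. When $\theta T\to\infty$, the regular grid is therefore asymptotically optimal if and only if $\theta T/\ln n\to\infty$. For Wiener paths we have the non-asymptotic bounds (Theorem \ref{wiener})
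\[
\frac1{\ln n+25}\le V_n(0,T)\le\frac1{\ln n},\qquad n\ge3 .
\]
Optimal designs do not suppress real correlation. If $W^1,W^2$ have correlation $r\in(-1,1)$, then along every sequence of designs attaining \eqref{N}, the variable $\sqrt N(\rho(\bt)-r)$ converges in law to $\mathcal N(0,(1-r^2)^2)$, as it would for $N$ independent normal pairs.

The lower bound is not specific to Gaussian noise. Replace $W^1,W^2$ by two independent copies of any process with independent increments, which may have jumps, trends, time-varying laws and no finite moments. Then the mean square of $\rho(\bt)$, given that it is defined, is still at least $(1-o(1))/N$, uniformly over noises and designs (Theorem \ref{lower}). Thus no such noise improves asymptotically on well-sampled Wiener noise. Independence of the increments matters here. For $\theta=0$, if their joint law is only assumed invariant under changes of sign, the sharp bound is $1/(4\ln n)$ instead of $1/\ln n$ (Proposition \ref{quarter}). For the other self-similar example of \cite{DEV}, fractional Brownian motion with a fixed $H\in(0,1)$, the least variance is asymptotic to $c_H/\ln n$, and it is attained by the times $\frac T2(1\pm k^{-1/(2H)})$, $1\le k\le n/2$ (Theorem \ref{fbm}). All these results concern the correlation of the levels. Other statistics, such as the correlation of the increments of Wiener paths, converge much faster.

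We now describe the method and its sources. The mean square of $\rho(\bt)$ is the squared Hilbert-Schmidt norm of the second moment matrix $M$ of the direction of the centered sample. For Gaussian data it is close to the reciprocal of a spectral effective sample size, a notion going back to \cite{Bartlett,CRH,Dutilleul}. We bound the norm of $M$ from below by pairing $M$ with a test operator, in the spirit of the duality of Kiefer and Wolfowitz \cite{KW}. For Wiener paths, each increment contributes a centered step vector. The normalized steps have exponential correlations on the logit scale, which is the classical time change of the Brownian bridge into an OU process \cite{AD}. The best test operator then comes from the formula of Leinster and Willerton \cite{LW} for the magnitude of a finite subset of the line. Two further ingredients are needed for the general lower bound. Proposition \ref{swap} shows that a lower bound on a quadratic form passes from independent summands to the direction of their sum, provided that direction is diffuse. Lemma \ref{cover} reduces the geometry of an arbitrary OU design to three subsets of the line.

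Section 2 collects the preliminaries. Section 3 treats the case $\theta=0$, Section 4 treats OU paths, and Section 5 treats fractional Brownian paths.

\section{Preliminaries}

\subsection{Notation and basic objects}

\begin{itemize}
\item \textbf{Vectors and operators.} We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norms, and $z\otimes z$ for the operator $y\mapsto\ip zy z$. For $z\neq0$ let $\hat z:=z/|z|$. For nonzero $y,z$,
\begin{equation}\label{lip}
|\hat y-\hat z|\le 2|y-z|/|y| .
\end{equation}
In $\R^n$, $\one$ is the vector of ones, $\Pi$ is the orthogonal projection onto $\one^\perp$, and $a_k$ is the indicator of $\{1,\dots,k\}$, with $a_0=0$.

\item \textbf{Mean square correlation.} For a random vector $Z$ with $\PP(Z\ne0)>0$, put
\[
M:=\E[\hat Z\otimes\hat Z\mid Z\ne0],\qquad v:=\|M\|_2^2 .
\]
Unless stated otherwise, $X_1,X_2$ are independent copies of a process $X$, and $Z:=\Pi(X(t_j))_{j\le n}$. Then $\rho(\bt)=\ip{\hat Z_1}{\hat Z_2}$ for two independent copies of $Z$, so that
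\[
v=v(\bt)=\E[\rho(\bt)^2\mid \rho(\bt)\text{ is defined}].
\]
We always assume that the conditioning event has positive probability. In our Gaussian models it has probability one. For every symmetric $A$,
\begin{equation}\label{dual}
\tr(AM)\le\|A\|_2\sqrt v .
\end{equation}

\item \textbf{Effective rank.} For a nonzero positive semidefinite $\Gamma$ of finite rank, let $\nu(\Gamma):=(\tr\Gamma)^2/\|\Gamma\|_2^2\ge1$.

\item \textbf{Chains.} Unit vectors $e_1,\dots,e_m$ form a \emph{chain} with positions $s_1\le\dots\le s_m$ if $\ip{e_j}{e_k}=\exp(-|s_j-s_k|)$. Its spacings are $\Delta_k:=s_{k+1}-s_k$ and its length is $s_m-s_1$. Set $\tau_k:=\tanh\Delta_k$ for $1\le k<m$, and $\tau_0=\tau_m:=1$. The \emph{weights}, the \emph{magnitude} and the \emph{operator} of the chain are
\[
w_k:=\frac{\tau_{k-1}+\tau_k}2,\qquad K:=\sum_{k=1}^mw_k=1+\sum_{k=1}^{m-1}\tanh\Delta_k,\qquad A:=\sum_{k=1}^mw_k\,e_k\otimes e_k .
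\]
\end{itemize}

\subsection{Two lemmas}

\begin{lemma}\label{chain}
The operator of a chain satisfies $\ip{e_j}{Ae_j}=1$ for all $j$, $\tr A=\|A\|_2^2=K$, and $\|A\|\le2$.
\end{lemma}

\begin{proof}
The first identity is \cite[Theorem 4]{LW}; here is a direct check. Fix $j$ and let $z_k:=\exp(-2|s_j-s_k|)$. Then $\tau_k(z_k+z_{k+1})=|z_k-z_{k+1}|$ for $1\le k<m$, so
\[
2\ip{e_j}{Ae_j}=2\sum_kw_kz_k=z_1+z_m+\sum_{k<m}|z_k-z_{k+1}|=2z_j=2 .
\]
Hence $\|A\|_2^2=\sum_kw_k\ip{e_k}{Ae_k}=K=\tr A$. Let $\tilde w_k$ be the weights for the positions $s_k/2$. The same computation gives $\sum_k\tilde w_k\exp(-|s_j-s_k|)=1$, and $w_k\le2\tilde w_k$ because $\tanh x\le2\tanh(x/2)$. The nonnegative matrix $(\ip{e_j}{e_k}w_k)_{j,k}$ thus has row sums at most $2$, and it has the same nonzero eigenvalues as $A$.
\end{proof}

The next lemma compares $M$ with the covariance in the Gaussian case. The integral formula and the monotonicity used in its proof are known for spatial sign covariance matrices; see \cite{DTV}.

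\begin{lemma}\label{gauss}
Let $Z$ be a centered Gaussian vector with covariance $\Gamma\neq0$. Put $\Lambda:=\Gamma/\tr\Gamma$ and $\nu:=\nu(\Gamma)$.
\begin{enumerate}
\item We have $\sqrt\nu\le v^{-1/2}\le\sqrt\nu+2$, $\ \|M-\Lambda\|_1\le4\sqrt{v/\nu}$, and $\|\Lambda\|\le3\|M\|$.
\item Let $Z_0,Z_1$ be independent copies of $Z$, let $r\in(-1,1)$, and put $Z_2:=rZ_1+\sqrt{1-r^2}Z_0$. Along any sequence of covariances with $\sqrt\nu\,\|\Lambda\|\to0$,
\[
\sqrt\nu\,\big(\ip{\hat Z_1}{\hat Z_2}-r\big)\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,(1-r^2)^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Lambda$, so that $\sum\lambda_k=1$ and $\sum\lambda_k^2=1/\nu$. Let $Y:=\sum\lambda_k\zeta_k^2$ with $\zeta_k$ independent standard normal. By symmetry, $M$ is diagonal in an eigenbasis of $\Lambda$, with entries
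\[
m_k=\lambda_k\E[\zeta_k^2/Y]=\int_0^\infty\frac{\lambda_k}{1+2s\lambda_k}\prod_j(1+2s\lambda_j)^{-1/2}\,ds .
\]
So $m_k$ is nonincreasing and $m_k/\lambda_k$ is nondecreasing in $k$. The numbers $\lambda_k-m_k$ sum to zero, and are nonnegative up to some index and nonpositive afterwards. Since $\lambda_k+m_k$ is nonincreasing, $1/\nu-v=\sum(\lambda_k-m_k)(\lambda_k+m_k)\ge0$.

Next, $\E[\zeta_k^2Y]=1+2\lambda_k$, so the Cauchy-Schwarz inequality gives $m_k\ge\lambda_k/(1+2\lambda_k)$. As $\lambda_k\le\nu^{-1/2}\le1$, this yields $\sqrt v\ge1/(\sqrt\nu+2)$ and $\lambda_1\le3m_1$. It also yields
\[
\|M-\Lambda\|_1=2\sum_k(\lambda_k-m_k)^+\le4\sum_k\lambda_km_k\le4\sqrt{v/\nu}.
\]

2. The triple $(|Z_1|^2,\ip{Z_1}{Z_2},|Z_2|^2)/\tr\Gamma$ equals $\sum_k\lambda_k(\zeta_k^2,\zeta_k\tilde\zeta_k,\tilde\zeta_k^2)$, where the $(\zeta_k,\tilde\zeta_k)$ are i.i.d.\ standard normal pairs with correlation $r$. The numbers $\sqrt\nu\lambda_k$ have squares summing to $1$, and their maximum tends to $0$. Lindeberg's theorem and the delta method give a centered normal limit with variance $\operatorname{Var}\big(\zeta_1\tilde\zeta_1-\frac r2(\zeta_1^2+\tilde\zeta_1^2)\big)=(1-r^2)^2$.
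\end{proof}

\section{Paths without mean reversion}

For any process and any design,
\begin{equation}\label{steps}
Z=-\sum_{k=1}^{n-1}\big(X(t_{k+1})-X(t_k)\big)\,\Pi a_k,\qquad \ip{\Pi a_j}{\Pi a_k}=\frac{j(n-k)}n\quad(j\le k).
\end{equation}
Hence the vectors $e_k:=\widehat{\Pi a_k}$, $1\le k\le n-1$, form a chain with positions $\frac12\ln\frac k{n-k}$. We call it the \emph{step chain}, and denote its weights, magnitude and operator by $w_k$, $K_n$ and $A_n$. It does not depend on the design. For $1\le k\le n-2$,
\[
\Delta_k=\frac12\ln\Big(1+\frac1k\Big)+\frac12\ln\Big(1+\frac1{n-1-k}\Big),\qquad \tau_k=\frac n{n+2k(n-1-k)} .
\]
We have $\sum\Delta_k=\ln(n-1)$ and, by convexity, $\sum\Delta_k^p\le\sum_{k\ge1}k^{-p}$ for $p=2,3$. Since $0\le x-\tanh x\le x^3/3$ for $x\ge0$, the magnitude lies between $\ln(n-1)+\frac12$ and $\ln(n-1)+1$. In particular
\begin{equation}\label{Kn}
\ln n\le K_n\le\ln n+1,\qquad n\ge3 .
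\end{equation}
For large $n$ we also use the \emph{trimmed step chain}, made of the $e_k$ with $k_n\le k\le n-k_n$, where $k_n:=\lceil\ln^4n\rceil$. Its weights, magnitude and operator are denoted by $w_k^\circ$, $K_n^\circ$ and $A_n^\circ$. The same estimates give
\begin{equation}\label{trim}
K_n^\circ\sim\ln n,\qquad\sum_k(w_k^\circ)^2=O(1),\qquad|\Pi a_k|^2\ge k_n/2\quad(k_n\le k\le n-k_n).
\end{equation}

\subsection{Wiener paths}

\begin{theorem}\label{wiener}
Let $X$ be a Wiener process and $n\ge3$. Every design satisfies $v(\bt)\ge1/(K_n+24)$. A design whose gaps $t_{k+1}-t_k$ are proportional to $w_k/(k(n-k))$ satisfies $v(\bt)\le1/K_n$. In particular,
\[
\frac1{\ln n+25}\le V_n(0,T)\le\frac1{\ln n}.
\]
\end{theorem}

\begin{proof}
By \eqref{steps}, the covariance of $Z$ is
\begin{equation}\label{covW}
\Gamma=\sum_{k=1}^{n-1}(t_{k+1}-t_k)\frac{k(n-k)}n\,e_k\otimes e_k .
\end{equation}
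For the stated design, $\Gamma$ is a multiple of $A_n$. So $\nu=K_n$ by Lemma \ref{chain}, and $v\le1/K_n$ by Lemma \ref{gauss}.

For an arbitrary design, $\Lambda$ is a convex combination of the $e_k\otimes e_k$, so $\tr(A_n\Lambda)=1$. Since $\|A_n-I\|\le1$ and $\tr M=\tr\Lambda$, inequality \eqref{dual} and Lemma \ref{gauss} give
\[
\sqrt{K_nv}\ge\tr(A_nM)=1+\tr\big((A_n-I)(M-\Lambda)\big)\ge1-4\sqrt{v/\nu}.
\]
Put $y:=v^{-1/2}$. As $y\le\sqrt\nu+2\le3\sqrt\nu$, we get $y\le\sqrt{K_n}+12/y$. Thus $y^2\le\frac12(y^2+K_n)+12$, that is, $y^2\le K_n+24$. The last assertion follows from \eqref{Kn}.
\end{proof}

\begin{remark}
With $n=10^4$ well-placed observations the variance is below $0.109$, against the limit $0.2405$ for regular grids. Further progress is very slow: no design with fewer than $e^{75}$ points brings the variance down to $0.01$.
\end{remark}

\subsection{Arbitrary independent increments}

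The proof above compares $M$ with a covariance, which may not exist in general. The following inequality replaces that comparison.

\begin{proposition}\label{swap}
Let $Z=\sum_k\xi_ke_k$ be a finite sum, where the $e_k$ are any deterministic unit vectors in a Euclidean space and the $\xi_k$ are independent real random variables. Assume $q:=\PP(Z\ne0)>0$. If $A$ is positive semidefinite and $\ip{e_k}{Ae_k}\ge1$ for all $k$, then
\[
\tr(AM)\ge1-\|A\|\,\omega(v),\qquad\omega(v):=\sqrt v\,\big(1+8\ln(1/v)\big).
\]
\end{proposition}

\begin{proof}
Let $B:=(A-I)/\|A\|$. Since $\|A\|\ge1$, we have $\|B\|\le1$. Also $\ip{e_k}{Be_k}\ge0$. Take an independent copy $(\xi_k')$ of $(\xi_k)$, and uniform random signs $\epsilon_k$ independent of each other and of everything else. Set
\[
S:=\tfrac12\sum_k(\xi_k+\xi'_k)e_k,\qquad d_k:=\tfrac12(\xi_k-\xi_k')e_k,\qquad D:=\sum_k\epsilon_kd_k,\qquad Z_\pm:=S\pm D .
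\]
The signs merely exchange some of the $\xi_k$ with their copies, so $Z_+$ and $Z_-$ are independent copies of $Z$. Let $\E_\epsilon$ denote expectation over the signs only, and let
\[
R:=|S|^2+|D|^2=\tfrac12\big(|Z_+|^2+|Z_-|^2\big)\ge|Z_+||Z_-| .
\]
For $C\in\{I,B\}$ put $h_C:=\ip{Z_+}{CZ_-}/R$, with $h_C:=0$ if $R=0$, and put $\gamma_C:=(\E_\epsilon h_C^2)^{1/2}$. Since $h_C$ vanishes unless both $Z_\pm$ are nonzero,
\begin{equation}\label{hC}
\E\gamma_C^2=\E h_C^2\le q^2\tr(CMCM)\le q^2v .
\end{equation}
Write $a:=|S|^2$ and $b:=\sum|d_k|^2$. We have $\E_\epsilon|D|^4=b^2+2\sum_{j\ne k}\ip{d_j}{d_k}^2\le3b^2$, hence $\E_\epsilon R^2\le3(a+b)^2$. Averaging the identity $h_CR=\ip S{CS}-\ip D{CD}$ over the signs and using the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{avg}
\Big|\ip S{CS}-\sum_k\ip{d_k}{Cd_k}\Big|\le\sqrt3\,\gamma_C\,(a+b).
\end{equation}
Consider the event $G:=\{\gamma_I^2\le1/12\}$, whose complement has probability at most $12q^2v$ by \eqref{hC}. On $G$, \eqref{avg} with $C=I$ gives $b\le3a$, so that $a+b\le4R$. Then \eqref{avg} with $C=B$ gives
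\begin{equation}\label{SBS}
\ip S{BS}\ge-4\sqrt3\,\gamma_BR\qquad\text{on }G.
\end{equation}

Let $0<\eta\le1$ and $p(\eta):=\PP(\ip{\hat Z}{B\hat Z}\le-\eta\mid Z\ne0)$. Let $F$ be the event that both $Z_\pm$ are nonzero and satisfy $\ip{\hat Z_\pm}{B\hat Z_\pm}\le-\eta$. Its probability is $q^2p(\eta)^2$. On $F$ we have $R>0$ and
\[
4\ip S{BS}=\ip{Z_+}{BZ_+}+\ip{Z_-}{BZ_-}+2h_BR\le2(h_B-\eta)R .
\]
Together with \eqref{SBS}, this shows that $\eta\le8\sqrt3\gamma_B+|h_B|$ on $F\cap G$. By \eqref{hC} and Markov's inequality,
\[
q^2p(\eta)^2\le12q^2v+(8\sqrt3+1)^2q^2v/\eta^2\le256\,q^2v/\eta^2 .
\]
So $p(\eta)\le\min(1,16\sqrt v/\eta)$. Splitting the integral at $\eta=\sqrt v$, we conclude that $\tr(BM)\ge-\int_0^1p(\eta)\,d\eta\ge-\omega(v)$, which is the claim.
\end{proof}

\begin{theorem}\label{indep}
There is a universal constant $C$ such that, for every process $X$ with independent increments, every $n\ge3$ and every design,
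\[
v(\bt)\ge\big(\sqrt{\ln n}+C\ln\ln n\big)^{-2}.
\]
\end{theorem}

\begin{proof}
By \eqref{steps}, Proposition \ref{swap} applies with $A=A_n$. With \eqref{dual} it gives $\sqrt{K_nv}\ge1-2\omega(v)$. For $y=v^{-1/2}$ this reads $y\le\sqrt{K_n}+2+32\ln y$. Hence $y=O(\sqrt{\ln n})$, and substituting this bound on the right finishes the proof.
\end{proof}

\subsection{Dependent increments}

Call a sequence $(X(t_j))_{j\le n}$ \emph{sign-symmetric} if the joint law of its $n-1$ increments is invariant under all changes of sign. An example is a Wiener process run with an independent random clock.

\begin{proposition}\label{quarter}
Every sign-symmetric sequence of length $n\ge3$ satisfies $v\ge1/(4K_n)$. The infimum of $v$ over such sequences is asymptotic to $1/(4\ln n)$.
\end{proposition}

\begin{proof}
Condition on the absolute values of the increments. The steps are linearly independent, so $Z\neq0$ exactly when these values are not all zero. In that case $Z=\sum\epsilon_kx_ke_k$ with fixed $x_k$ and independent uniform signs, and $\E_\epsilon|A_n^{1/2}Z|^2=\sum x_k^2=\E_\epsilon|Z|^2$. The sharp Khintchine-Kahane inequality \cite{LO} states that $(\E|U|)^2\ge\frac12\E|U|^2$ for every Rademacher sum $U$ in a normed space. Therefore
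\[
\tfrac12\E_\epsilon|Z|^2\le\big(\E_\epsilon|A_n^{1/2}Z|\big)^2\le\E_\epsilon\ip{\hat Z}{A_n\hat Z}\;\E_\epsilon|Z|^2 .
\]
So $\tr(A_nM)\ge\frac12$, and \eqref{dual} gives the lower bound.

For sharpness, draw $J$ with $\PP(J=k)=w_k^\circ/K_n^\circ$. Let the increments numbered $J$ and $J+1$ be independent uniform signs, and let the others vanish. If the two signs agree, then $\hat Z$ is within $O(\ln^{-2}n)$ of $\pm e_J$, by \eqref{lip} and \eqref{trim}. If they differ, then $Z=\pm\Pi(a_{J+1}-a_J)$. The contribution of this second case to $M$ is $\frac n{2(n-1)}\Pi Q\Pi$, where $Q$ is diagonal and its nonzero entries are the $w_k^\circ/K_n^\circ$. By \eqref{trim}, $\|M-A_n^\circ/(2K_n^\circ)\|_2=O(1/\ln n)$. Hence $v\sim1/(4K_n^\circ)\sim1/(4\ln n)$.
\end{proof}

\begin{remark}
There is no logarithmic bound for general martingales. Let $G_k$ be standard normal and $\beta_k$ be Bernoulli with parameter $\varepsilon$, all independent. The martingale defined by $U_1=G_1$ and $U_{k+1}=G_{k+1}+\varepsilon^{-1}\beta_{k+1}U_k$ coincides with $(G_k)_{k\le n}$ with probability $(1-\varepsilon)^{n-1}$. So $v\to1/(n-1)$ as $\varepsilon\to0$.
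\end{remark}

\section{Ornstein-Uhlenbeck paths}

Throughout this section, $N$ is given by \eqref{N}.

\subsection{The lower bound}

Let $\mathcal I_\theta$ be the class of processes $X$ for which the increments of $e^{\theta t}X(t)$ over disjoint intervals, together with $X(0)$, are independent. It contains the solution of $dX=-\theta X\,dt+dL$ for every c\`adl\`ag process $L$ with independent increments and every initial value independent of $L$.

Given a design, put $c_j:=e^{-\theta t_j}$ and $g_k:=(c_j1_{\{j\ge k\}})_{j\le n}$. For $X\in\mathcal I_\theta$, the sample $(X(t_j))_{j\le n}$ is a linear combination of $g_1,\dots,g_n$ with independent coefficients. So $Z$ has the form required in Proposition \ref{swap}, with unit vectors taken from
\[
\mathcal E:=\{\widehat{\Pi g_k}:\ \Pi g_k\ne0\}.
\]
For $\theta>0$ this set need not be a chain. The next lemma approximates it by chains, uniformly in the design.

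\begin{lemma}\label{cover}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $n\ge8$, $\theta\ge0$, $T>0$ and every design, there are at most three chains, with total magnitude at most $N+4$, and a set $\mathcal F$ of at most $C_\eta$ unit vectors, such that each element of $\mathcal E$ is, up to sign, within distance $\eta$ of one of the chains or of $\mathcal F$.
\end{lemma}

\begin{proof}
Let $\delta:=\eta/27$. Call a set \emph{small} if it can be covered by a number of balls of radius $\delta$ that is bounded in terms of $\delta$ only. We use three facts.
\begin{itemize}
\item[(a)] The nonzero restrictions of one vector to nested sets of coordinates form a chain after normalization. The positions are the logarithms of their norms.
\item[(b)] In a chain, $|e_j-e_k|^2\le2|s_j-s_k|$. So a part of a chain with positions in an interval of length $L$ is covered by at most $1+2L/\varepsilon^2$ balls of radius $\varepsilon$.
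\item[(c)] For a unit vector $u$, the elements $e$ of a chain with $|\ip eu|>\delta$ form a small set. Indeed, a subfamily whose positions are $1$-separated has a Gram matrix of norm at most $\coth\frac12<3$. Hence $\sum\ip eu^2\le3$ over it, and it has at most $3/\delta^2$ members. Now take a maximal such subfamily and apply (b).
\end{itemize}

\emph{Step 1: subtracting a constant.} Let $m:=\lfloor n/3\rfloor\ge n/4$ and $c:=c_{2m}$. Set $y_k:=g_k-c\one$ for $k\le m$, and $y_k:=g_k$ for $k>m$. Then $\Pi y_k=\Pi g_k$. Each $y_k$ has at least $m$ nonnegative and at least $m$ nonpositive coordinates. For $k\le m$, use the coordinates in $(m,2m]$ and in $(2m,n]$ respectively; for $k>m$, the first $m$ coordinates vanish. The mean $\mu$ of the coordinates of $y_k$ therefore satisfies $m\mu^2\le|\Pi y_k|^2$, and
\begin{equation}\label{five}
|y_k|^2=|\Pi y_k|^2+n\mu^2\le5|\Pi y_k|^2 .
\end{equation}
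For $k\le m$ we have the orthogonal decomposition
\[
y_k=b_k-c\,a_{k-1},\qquad b_k:=\big((c_j-c)1_{\{j\ge k\}}\big)_{j\le n}.
\]
Here $|b_k|$ is nonincreasing and $|a_{k-1}|=\sqrt{k-1}$ is increasing. So the indices $k\le m$ with $|b_k|>c|a_{k-1}|$ form a set $\{1,\dots,p\}$, where possibly $p=0$.

\emph{Step 2: the chains.} By (a), the following sets are chains, the first being omitted if $p=0$:
\[
\mathcal C_1:=\{\hat b_k:k\le p\},\qquad\mathcal C_2:=\{\hat g_k:k>m\},\qquad\mathcal C_3:=\{\hat a_k:1\le k\le n\}.
\]
The chain $\mathcal C_3$ has length $\frac12\ln n$, so its magnitude is at most $1+\frac12\ln n$. Suppose $p\ge1$. Then
\[
|b_1|\le c_1\sqrt n,\qquad|b_1|^2\le|b_p|^2+(p-1)c_1^2\le2(c_1/c)^2|b_p|^2,\qquad|g_{m+1}|\le|g_p|\le|b_p|+c\sqrt n .
\]
Hence the sum $L$ of the lengths of $\mathcal C_1$ and $\mathcal C_2$ satisfies
\[
e^L=\frac{|b_1|}{|b_p|}\cdot\frac{|g_{m+1}|}{c_n}\le(1+\sqrt2)\sqrt n\,\frac{c_1}{c_n},\qquad\text{so that}\qquad L\le\theta T+\tfrac12\ln n+1 .
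\]
The last bound also holds if $p=0$, because $|g_{m+1}|\le c_1\sqrt n$. These two chains have at most $n$ spacings in all. Since $\tanh$ is concave, increasing and $1$-Lipschitz on $[0,\infty)$, their magnitudes sum to at most
\[
2+n\tanh(L/n)\le3+n\tanh(\theta T/n)+\tfrac12\ln n .
\]
The total magnitude is thus at most $N+4$.

\emph{Step 3: approximation before centering.} Let $\mathcal C$ be the union of the three chains and their negatives. Consider only indices with $y_k\ne0$. If $k>m$, then $\hat y_k\in\mathcal C$. Let $k\le m$. If $c|a_{k-1}|\le\delta|b_k|$, then $k\le p$ and $|\hat y_k-\hat b_k|\le2\delta$ by \eqref{lip}. If $|b_k|\le\delta c|a_{k-1}|$, then $|\hat y_k+\hat a_{k-1}|\le2\delta$.

For the remaining indices, $|b_k|/(c|a_{k-1}|)\in(\delta,1/\delta)$. By monotonicity, each of $\ln|b_k|$ and $\ln|a_{k-1}|$ varies by at most $2\ln(1/\delta)$ over these indices. We can write $\hat y_k=\cos\varphi_k\,\hat b_k-\sin\varphi_k\,\hat a_{k-1}$ with $\varphi_k\in[0,\pi/2]$. Covering the ranges of $\hat b_k$, $\hat a_{k-1}$ and $\varphi_k$ with precision $\delta/3$, using (a) and (b), shows that these $\hat y_k$ form a small set.

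\emph{Step 4: centering.} Let $u:=\one/\sqrt n$. Suppose that $|\hat y_k-e|\le2\delta$ for some $e\in\mathcal C$ with $|\ip eu|\le\delta$. Then $|\hat y_k-\Pi\hat y_k|\le3\delta$, and \eqref{lip} gives $|\widehat{\Pi g_k}-e|\le8\delta<\eta$. By Step 3 and (c), all the other $\hat y_k$ are covered by a number of balls of radius $3\delta$ that is bounded in terms of $\delta$. If $\hat y_j$ and $\hat y_k$ lie in the same ball, then \eqref{lip} and \eqref{five} give
\[
|\widehat{\Pi g_j}-\widehat{\Pi g_k}|\le12\sqrt5\,\delta<\eta .
\]
Form $\mathcal F$ by choosing one $\widehat{\Pi g_k}$ for each occupied ball.
\end{proof}

\begin{proposition}\label{test}
For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge8$, $\theta\ge0$, $T>0$ and every design, some positive semidefinite $A$ satisfies
\[
\ip e{Ae}\ge1\quad(e\in\mathcal E),\qquad\|A\|\le C_\varepsilon,\qquad\|A\|_2\le(1+\varepsilon)\sqrt N+C_\varepsilon .
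\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{cover} with $\eta\in(0,\frac12)$ defined by $(1-2\eta)^{-2}=1+\varepsilon$. Let $A^{(i)}$ be the operators of the chains, and put $A^{(0)}:=\big(\sum_i(A^{(i)})^2\big)^{1/2}$. The square root is operator monotone, so $A^{(0)}\ge A^{(i)}$ for each $i$. By Lemma \ref{chain}, $\|A^{(0)}\|\le\sqrt{12}<4$ and $\|A^{(0)}\|_2^2\le N+4$.

If a unit vector $e$ is within $\eta$ of a chain up to sign, then $|(A^{(0)})^{1/2}e|\ge1-2\eta$. If it is within $\eta$ of $\pm f$ with $f\in\mathcal F$, then $|\ip ef|\ge1-\eta$. So we may take
\[
A:=(1+\varepsilon)\Big(A^{(0)}+\sum_{f\in\mathcal F}f\otimes f\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
There is a universal sequence $\varepsilon_n\to0$ such that, for all $\theta\ge0$ and $T>0$, every $X\in\mathcal I_\theta$ and every design with $n$ points,
\[
v(\bt)\ge\frac{1-\varepsilon_n}{n\tanh(\theta T/n)+\ln n}.
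\]
\end{theorem}

\begin{proof}
We may assume that $Nv\le1$, so that $v\le1/\ln n$. Propositions \ref{swap} and \ref{test} and inequality \eqref{dual} give
\[
1-C_\varepsilon\,\omega(v)\le(1+\varepsilon)\sqrt{Nv}+C_\varepsilon\sqrt v .
\]
The two terms containing $C_\varepsilon$ tend to $0$ as $n\to\infty$, uniformly in $\theta$, $T$, $X$ and $\bt$. Since $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\subsection{Optimal designs}

We return to the Gaussian model \eqref{OU}. The process $T^{-1/2}X(T\,\cdot)$ is an OU process with parameter $\theta T$, so $V_n(\theta,T)=V_n(\theta T,1)$. In this subsection the parameters may vary with the sample size. We begin with regular grids.

\begin{lemma}\label{grid}
Let $\theta,\Delta>0$, and let $\Gamma$ be the covariance matrix of $(X(j\Delta))_{0\le j<m}$, with or without subtraction of the sample mean. If $G:=m\tanh(\theta\Delta)\to\infty$, then
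\[
\tr\Gamma\sim\frac m{2\theta},\qquad\|\Gamma\|_2^2\sim\Big(\frac m{2\theta}\Big)^2\frac1G .
\]
\end{lemma}

\begin{proof}
Let $\phi:=e^{-\theta\Delta}$ and $Q:=(\phi^{|i-j|})_{0\le i,j<m}$. Then $\tr Q=m$ and $\|Q\|\le\coth(\theta\Delta/2)\le2m/G$. Moreover $\|Q\|_2^2=\sum_{d\in\mathbb Z}(m-|d|)^+\phi^{2|d|}$, where
\[
\sum_{d\in\mathbb Z}\phi^{2|d|}=\frac mG,\qquad\sum_{d\in\mathbb Z}|d|\phi^{2|d|}=\frac1{2\sinh^2(\theta\Delta)}\le\frac{m^2}{2G^2}.
\]
So $\|Q\|_2^2\sim m^2/G$. Without centering, $2\theta\Gamma=Q-(\phi^{i+j})_{i,j}$ lies between $0$ and $Q$. Centering is a change of rank at most two which does not increase the norm. In both cases $2\theta\Gamma-Q$ has rank at most three and norm at most $\|Q\|$. Its trace norm is then at most $6m/G=o(\|Q\|_2)$.
\end{proof}

When $\theta T$ is of order $\ln n$, the two terms of $N$ are comparable. We obtain their sum by placing almost all the points near the origin and the others on a regular grid.

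\begin{lemma}\label{hybrid}
Let $T=1$, and suppose that $\theta/\ln n$ has a limit in $(0,\infty)$. Then there are designs for which the covariance $\Gamma$ of $Z$ satisfies $\nu(\Gamma)\sim\theta+\ln n$.
\end{lemma}

\begin{proof}
Put $\ell:=\ln n$, $m:=\lceil\ell^2\rceil$, $n':=n-m$ and $\sigma:=m/(2\theta^2)$. Note that $\sigma$ has a finite positive limit. Use the trimmed step chain in $\R^{n'}$, with $w_k^\circ:=0$ outside its range. Set $t_1:=0$ and
\[
t_{k+1}-t_k:=\frac{\sigma n'w_k^\circ}{k(n'-k)},\qquad1\le k<n' .
\]
By \eqref{trim}, $\delta:=t_{n'}\le2\sigma K_{n'}^\circ/k_{n'}=O(\ell^{-3})$. The last $m$ times are $\delta+j\Delta$, $0\le j<m$, where $\Delta:=(1-\delta)/m$.

Let $W$ be the noise driving $X$. Write $X(\delta+s)=e^{-\theta s}X(\delta)+X'(s)$, where $X'$ is a copy of $X$ independent of $W|_{[0,\delta]}$. Let $\Pi'$ be the centering in $\R^{n'}$, and put
\[
Z^0:=\Big(\Pi'(W(t_j))_{j\le n'},\ (X'(j\Delta))_{0\le j<m}\Big).
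\]
The two blocks are independent. The first has covariance $\sigma A_{n'}^\circ$, by \eqref{covW}. Lemma \ref{grid} applies to the second, with $G\sim\theta$ and $m/(2\theta)=\sigma\theta$. So the covariance $\Gamma^0$ of $Z^0$ satisfies
\begin{equation}\label{G0}
\tr\Gamma^0\sim\sigma(\ell+\theta),\qquad\|\Gamma^0\|_2^2\sim\sigma^2(\ell+\theta).
\end{equation}

Let $\bar X^c$ be the mean of the first $n'$ observations, and $Z^1:=(X(t_j)-\bar X^c)_{j\le n}$. On $[0,\delta]$ we have $\E X(s)^2\le\delta$. Hence the increment of $X-W=-\theta\int_0^\cdot X(s)\,ds$ between $s,t\in[0,\delta]$ has mean square at most $\theta^2\delta^2|t-s|$. Since $|\Pi'z|^2=\frac1{2n'}\sum_{i,j}(z_i-z_j)^2$, the first block of $Z^1-Z^0$ has mean square norm at most $\theta^2\delta^2\sigma K_{n'}^\circ=O(\ell^{-3})$. The entries of the second block are $e^{-\theta j\Delta}X(\delta)-\bar X^c$, so its mean square norm is at most $4m\delta=O(\ell^{-1})$.

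Finally $Z=\Pi Z^1$, and the first block of $Z^1$ sums to zero, so $|Z-Z^1|^2\le(m/n)|Z^1|^2$. Altogether $\E|Z-Z^0|^2=O(\ell^{-1})$, while $\E|Z^0|^2=O(\ell)$. Therefore
\[
\|\Gamma-\Gamma^0\|_1\le\E\big[|Z-Z^0|\,(|Z|+|Z^0|)\big]=O(1).
\]
Thus \eqref{G0} also holds for $\Gamma$, which proves the lemma.
\end{proof}

\begin{theorem}\label{main}
Consider the model \eqref{OU} with arbitrary sequences $\theta=\theta_n\ge0$ and $T=T_n>0$, and let $n\to\infty$.
\begin{enumerate}
\item $N(n,\theta T)\,V_n(\theta,T)\to1$.
\item If $\theta T\to\infty$, the regular grid $t_k=(k-1)T/n$ has $v(\bt)\sim1/(n\tanh(\theta T/n))$. It then satisfies $Nv(\bt)\to1$ if and only if $\theta T/\ln n\to\infty$.
\item Take any sequence of designs with $Nv(\bt)\to1$. If the noise $(W^1,W^2)$ is replaced by a bivariate Wiener process with a fixed correlation $r\in(-1,1)$, then
\[
\sqrt N\,\big(\rho(\bt)-r\big)\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,(1-r^2)^2\big).
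\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $T=1$. The quantity $n\tanh(\theta/n)$ lies between $\tanh(1)\min(n,\theta)$ and $\min(n,\theta)$. So assertion 2 follows from Lemmas \ref{grid} and \ref{gauss}.

In assertion 1, the lower bound is Theorem \ref{lower}. For the upper bound we pass to subsequences along which $\theta/\ln n$ has a limit in $[0,\infty]$. If the limit is infinite, use assertion 2. If it is finite and positive, then $N\sim\theta+\ln n$, and Lemmas \ref{hybrid} and \ref{gauss} apply. If it is zero, then $N\sim\ln n$. In this case fix $n$ and $\theta$, and multiply the design of Theorem \ref{wiener} by $\delta\in(0,1)$. This has the same effect as replacing $\theta$ by $\theta\delta$. Letting $\delta\to0$ gives $V_n(\theta,1)\le1/\ln n$ by dominated convergence.

For assertion 3, let $A$ be given by Proposition \ref{test}. Since $v\to0$, Proposition \ref{swap} gives $\tr(AM)\ge1-o(1)$. Hence
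\[
\|NM-A\|_2^2=N^2v-2N\tr(AM)+\|A\|_2^2\le N\big((1+\varepsilon)^2-1+o(1)\big).
\]
As $\|A\|\le C_\varepsilon$, it follows that $\limsup N\|M\|^2\le(1+\varepsilon)^2-1$ for every $\varepsilon>0$. So $\sqrt N\|M\|\to0$. By the first part of Lemma \ref{gauss}, $\nu\sim N$ and $\sqrt\nu\|\Lambda\|\to0$. The second part of that lemma gives the result.
\end{proof}

\begin{remark}
For fixed $\theta>0$, the meshes $T/n=n^{-\lambda}$, $\frac12<\lambda<1$, considered in \cite{DEV} satisfy $\theta T/\ln n\to\infty$. Those grids therefore have asymptotically minimal variance among all designs. Note also that Lemma \ref{hybrid} uses the initial condition $X(0)=0$. For other initial laws we prove only the lower bound of Theorem \ref{lower}.
\end{remark}

\section{Fractional Brownian paths}

Fix $H\in(0,1)$ and let $X=B$ be a two-sided standard fractional Brownian motion. By self-similarity and stationarity of the increments, the law of $\rho(\bt)$ is unchanged by increasing affine maps of the design. We may thus use designs anywhere in $\R$.

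For $t\ne0$, let $f_t:=B(t)/|t|^H$, a unit vector of $L^2(\Omega)$. As in Lamperti's transformation \cite{Lamperti}, these vectors are stationary on the logarithmic scale. Namely, $\ip{f_s}{f_t}=R_\pm(\ln|t/s|)$, where $\pm$ is the sign of $st$ and
\[
R_\pm(x):=\cosh(Hx)-\tfrac12\big|e^{x/2}\mp e^{-x/2}\big|^{2H}=O\big(e^{-\min(H,1-H)|x|}\big).
\]
Define
\begin{equation}\label{cH}
\kappa:=\int_\R\big(R_+(x)^2+R_-(x)^2\big)\,dx,\qquad c_H:=H\kappa .
\end{equation}
For $H=\frac12$ we have $R_+(x)=e^{-|x|/2}$ and $R_-=0$, so $c_{1/2}=1$.

Let $\mu$ be the empirical measure of the design and $\bar B:=\int B(t)\,\mu(dt)$. The covariance $\Gamma$ of $Z$ is the Gram matrix of the variables $B(t_j)-\bar B$. So $\Gamma/n$ has the same nonzero eigenvalues as the following operator on $L^2(\Omega)$:
\begin{equation}\label{Sigma}
\Sigma:=\int\big(B(t)-\bar B\big)\otimes\big(B(t)-\bar B\big)\,\mu(dt)=\int_{t\neq0}|t|^{2H}f_t\otimes f_t\,\mu(dt)-\bar B\otimes\bar B .
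\end{equation}
The last term has trace at most $\beta^2$, where $\beta:=\int|t|^H\mu(dt)$. We first show that a good design must accumulate at one instant.

\begin{lemma}\label{collapse}
Consider a sequence of designs, normalized so that $0$ is a median of $\mu$ and $\int|t|^{2H}\mu(dt)=1$. If $\nu(\Sigma)\to\infty$, then $\beta\to0$.
\end{lemma}

\begin{proof}
We have $\tr\Sigma\le1$, so $\|\Sigma\|\le\nu(\Sigma)^{-1/2}\to0$. The measures $\mu$ are tight. Suppose that a subsequential limit $\mu_\infty$ has two points $s\neq s'$ in its support. Let $U:=B(s')-B(s)$ and $\psi(t):=\E[UB(t)]$. Then $\psi$ is continuous and $\psi(s')>\psi(s)$. Also
\[
\ip U{\Sigma U}=\frac12\iint\big(\psi(t)-\psi(t')\big)^2\mu(dt)\mu(dt') .
\]
Along the subsequence, the lower limit of the right side is at least the same expression for $\mu_\infty$, which is positive. This contradicts $\|\Sigma\|\to0$. So every limit is a point mass, located at $0$ by the median condition. The normalization makes $|t|^H$ uniformly integrable, and therefore $\beta\to0$.
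\end{proof}

\begin{theorem}\label{fbm}
Let $X_1,X_2$ be independent fractional Brownian motions with the same fixed Hurst parameter $H\in(0,1)$, and let $c_H$ be given by \eqref{cH}. For any $T>0$, as $n\to\infty$,
\[
\inf_\bt\E[\rho(\bt)^2]\sim\frac{c_H}{\ln n}.
\]
The infimum is asymptotically attained by the times $\frac T2(1\pm k^{-1/(2H)})$, $1\le k\le\lfloor n/2\rfloor$, with $T/2$ added when $n$ is odd. For these times, $\sqrt{\ln n}\,\rho(\bt)\overset{\mathcal L}{\longrightarrow}\mathcal N(0,c_H)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} By Lemma \ref{gauss}, it suffices to show that $\nu(\Sigma)\le(1+o(1))(\ln n)/c_H$ along any sequence of designs with $\nu(\Sigma)\to\infty$. Normalize them as in Lemma \ref{collapse}, so that $\beta\to0$. Put $L:=(\ln n)/(2H)$. Each time satisfies $|t_j|^{2H}\le n$, and $\int_{|t|\le1}|t|^{2H}\mu(dt)\le\beta$. So the probability measure $|t|^{2H}\mu(dt)$ gives mass at least $1-\beta$ to $\{1<|t|\le e^L\}$. Define
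\[
A:=\frac1\kappa\int_{-\sqrt L}^{L+\sqrt L}\big(f_{e^x}\otimes f_{e^x}+f_{-e^x}\otimes f_{-e^x}\big)\,dx .
\]
By \eqref{cH}, $\ip{f_t}{Af_t}\le1$ for all $t\neq0$, and $\ip{f_t}{Af_t}\to1$ uniformly for $1<|t|\le e^L$. The first property gives $\|A\|_2^2\le2(L+2\sqrt L)/\kappa\sim(\ln n)/c_H$. The Schur test gives $\|A\|\le\kappa^{-1}\int(|R_+|+|R_-|)<\infty$. By \eqref{Sigma},
\[
\|A\|_2\|\Sigma\|_2\ge\tr(A\Sigma)\ge(1-o(1))(1-\beta)-\|A\|\beta^2\longrightarrow1 .
\]
Since $\nu(\Sigma)\le\|\Sigma\|_2^{-2}$, the lower bound follows.

\emph{Upper bound.} After an affine map, the stated times are $\pm k^{-1/(2H)}$ for $k\le m:=\lfloor n/2\rfloor$, and possibly $0$. Then $n\beta^2=n^{-1}(2\sum_{k\le m}k^{-1/2})^2\le8$. So $n\Sigma$ differs by at most $8$ in trace norm from
\[
\Sigma^0:=\sum_{k\le m}\ \sum_{t=\pm k^{-1/(2H)}}\frac1k\,f_t\otimes f_t .
\]
We have $\tr\Sigma^0\sim2\ln n$ and
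\[
\|\Sigma^0\|_2^2=2\sum_{k\le m}\frac1k\sum_{j\le m}\frac1j\,\big(R_+^2+R_-^2\big)\Big(\frac{\ln(j/k)}{2H}\Big).
\]
The functions $R_\pm$ are continuous and decay exponentially. So the inner sums are bounded uniformly in $k$ and $m$, and, as Riemann sums, they tend to $2H\kappa=2c_H$ when $k\to\infty$ and $m/k\to\infty$. The indices outside $[\ln n,\,m/\ln n]$ contribute $O(\ln\ln n)$ to $\sum1/k$. Hence $\|\Sigma^0\|_2^2\sim4c_H\ln n$, and $\nu(\Sigma)\sim(\ln n)/c_H$.

The inner sums remain bounded when $R_+^2+R_-^2$ is replaced by $|R_+|+|R_-|$. So $\|\Sigma^0\|=O(1)$, by the row sum argument of Lemma \ref{chain}, and $\sqrt\nu\|\Lambda\|=\|\Sigma\|/\|\Sigma\|_2\to0$. Lemma \ref{gauss} now gives both $v(\bt)\sim c_H/\ln n$ and the convergence in law.
\end{proof}

\end{document}
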